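# Smooth Convex Optimization under Many Constraints with Separately Priced Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth convex function under smooth convex constraints when every function has its own first-order oracle. Function $i$ has query price $c_i$, smoothness $L_i$ and tolerance $\epsilon_i$. Write $\kappa_i=L_iD^2/\epsilon_i$, where $D$ is the diameter of the domain. We show that, up to logarithmic factors, the optimal total cost is

$$\sum_i c_i\kappa_i^{1/3}+\Big(\sum_i c_i^2\kappa_i\Big)^{1/2}$$

for randomized algorithms, and $\sum_i c_i\sqrt{\kappa_i}$ for deterministic ones. No constraint qualification is needed. In particular, the maximum of $n$ smooth convex losses can be minimized with $\tilde O(n\epsilon^{-1/3}+\sqrt{n/\epsilon})$ queries. This matches the lower bound of Carmon, Jambulapati, Jin and Sidford for every $n$, and closes the polynomial gap that their work left in the smooth regime.

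## 1 Introduction

A learned model often has to meet several requirements at once. Examples include error ceilings for individual classes (Rigollet and Tong, 2011), a small loss on every group or example (Shalev-Shwartz and Wexler, 2016), and a secondary objective to be optimized among the minimizers of a training loss (Zhang et al., 2024). The functions involved can differ greatly in smoothness, in the accuracy required of them, and in the amount of data needed to evaluate them. Standard methods nevertheless evaluate all of them at every iteration, so the hardest function sets the number of evaluations of every other one.

We determine how much of this expense is necessary. For arbitrary prices, smoothness constants and tolerances, we give upper and lower bounds on the total query cost that agree up to logarithmic factors. The answer was unknown even when all functions have the same parameters. For minimizing the maximum of $n$ smooth losses, Carmon et al. (2021) proved a lower bound of $\Omega(n\epsilon^{-1/3}+\sqrt{n/\epsilon})$ and pointed out that no algorithm attained it. Carmon et al. (2024) later attained it for $n\gtrsim\epsilon^{-5/3}$. We attain it for all $n$.

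The main obstacle is that a smooth function can have a steep linear part. Sampling gradients then produces a variance governed by the Lipschitz constant. Control variates remove this variance, but they require the current penalty weight of every function, and those weights depend on values that have not been queried. Weights that are correct only up to a constant factor introduce a bias, which accumulates under acceleration.

Our randomized procedure has two ingredients. First, logarithmically many tangents along a segment give a model of a function whose squared error is at most a small multiple of a Bregman divergence. The same divergence appears with a negative sign in the analysis of acceleration, so it pays for both the bias and the variance. Second, a lifted form of projected gradient descent limits how often its iterate makes a move of each size. Each function can then refresh its model on its own schedule.

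We also give a deterministic procedure in which every function is queried about as often as it would be if it were the only one. It covers nonsmooth and Hölder smooth functions as well.

## 2 Related Work

Level methods reduce constrained problems to a search for the least feasible objective level (Lemaréchal et al., 1995; Nesterov, 2018, Section 2.3). Accelerated methods for function constraints were developed by Zhang and Lan (2022) and Deng et al. (2024), and for heterogeneous compositions by Zoll and Grimmer (2025). Zhang et al. (2024) treat simple bilevel problems. These methods evaluate all functions together. Gradient sliding (Lan, 2016; Lan and Ouyang, 2022) separates the query counts of the terms of a sum. It does not directly handle constraints with unknown, possibly unbounded, multipliers.

Several of our tools are known. Absorbing the variance of a control variate into a Bregman divergence is the mechanism of Katyusha and Varag (Allen-Zhu, 2018; Lan et al., 2019). Passing gradients taken at averaged points to an online learner follows Nesterov and Shikhman (2015) and Cutkosky (2019). Lemma 2 uses the classical argument that a sequence which is Fejér monotone with respect to a set with interior has finite length (Bauschke and Combettes, 2017, Chapter 5). The deterministic procedure builds on accelerated level methods with a fixed projection center (Lan, 2015; Chen et al., 2019).

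The closest works are those of Carmon et al. (2021, 2024), which combine softmax smoothing, sampling and ball acceleration. We also use an exponential penalty and local linear models, but our query bound for the maximal loss does not involve a Lipschitz constant. Our lower bounds adapt the chain constructions of Woodworth and Srebro (2016) and Carmon et al. (2021). With equal parameters, the randomized lower bound is theirs. The main new results are the upper bounds.

## 3 Setup

Let $X\subset\mathbb R^d$ be a known compact convex set of Euclidean diameter at most $D$, and fix $x^\circ\in X$. Let $f_0,\dots,f_m$ be convex on $\mathbb R^d$, with $\nabla f_i$ being $L_i$-Lipschitz. Put $n=m+1$. We consider the feasible problem

$$f^*=\min\{f_0(x):\ x\in X,\ f_i(x)\le0\text{ for }i=1,\dots,m\}.\tag{1}$$

**Definition 1 (Solution).** Given tolerances $\epsilon_i>0$, a point $x\in X$ is a *solution* if $f_0(x)\le f^*+\epsilon_0$ and $f_i(x)\le\epsilon_i$ for all $i\ge1$.

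**Definition 2 (Cost).** A query $(i,x)$ with $x\in X$ returns $f_i(x)$ and $\nabla f_i(x)$ at price $c_i>0$. The *cost* of an algorithm is the largest total price it can pay. The algorithm knows $D$ and all $c_i,L_i,\epsilon_i$. Other computation is not charged.

We write $\kappa_i=\max\{1,L_iD^2/\epsilon_i\}$, $\kappa_{\max}=\max_i\kappa_i$, $\Lambda=\log(20n\kappa_{\max})$, and

$$V=\Big(\sum_i c_i^2\kappa_i\Big)^{1/2},\qquad \mathcal C_{\rm ran}=\sum_i c_i\kappa_i^{1/3}+V,\qquad \mathcal C_{\rm det}=\sum_i c_i\sqrt{\kappa_i}.$$

The notation $\tilde O$ hides logarithmic factors.

For comparison, consider minimizing $\max_i f_i$ to accuracy $\epsilon$, with unit prices, $D=1$, and functions that are $1$-smooth and $1$-Lipschitz.

| Result | Queries |
|---|---|
| Accelerated minimax method (Nesterov, 2018) | $O(n\epsilon^{-1/2})$ |
| Carmon et al. (2021) | $\tilde O(n\epsilon^{-2/3}+\sqrt n\,\epsilon^{-1})$ |
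| Carmon et al. (2024) | $\tilde O(n\epsilon^{-1/3}+\epsilon^{-2})$ |
| **This paper** | $\tilde O(n\epsilon^{-1/3}+\sqrt{n/\epsilon})$ |
| Lower bound (Carmon et al., 2021) | $\Omega(n\epsilon^{-1/3}+\sqrt{n/\epsilon})$ |

At $n=1/\epsilon$, for example, the best earlier bound in the table is $\epsilon^{-3/2}$, and ours is $\epsilon^{-4/3}$.

## 4 Procedures with separate query schedules

We first treat the *feasibility problem*. If some $u\in X$ has $f_i(u)\le0$ for all $i=0,\dots,m$, we must find $x\in X$ with $f_i(x)\le\epsilon_i$ for all $i$.

### 4.1 Randomized procedure

Rescale so that $D=1$. Set

$$\beta=\log(20n),\qquad H_i=\beta\kappa_i,\qquad J=\big\lceil\log_2\big(7\sqrt{\beta\kappa_{\max}}\big)\big\rceil,\qquad \eta=10(J+1).$$

Let $P_i$ be the least power of two with

$$P_i\ge\max\{2,\ H_i^{1/3},\ c_i\kappa_i/V\},$$

and put $\tau_i=1/P_i$ and $Q_i=\log_2P_i$. The *windows* of function $i$ are the intervals $[k\tau_i,(k+1)\tau_i)$ for $0\le k<P_i$. The iterate lives in the closed convex set

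$$\mathcal K=\{(z,w_1,\dots,w_J):\ z\in X,\ \|z-w_j\|\le2^{-j}\text{ for all }j\}.$$

For $0<\gamma\le\beta$, define $g_i=\gamma f_i/\epsilon_i$, which is $H_i$-smooth, and the penalty $\Psi_\gamma=\sum_i e^{g_i}$. One epoch aims to reduce this penalty by a constant factor.

> **Epoch$(\gamma,x_0)$.** Query every function at $x_0$. Set
> $$Z=\Psi_\gamma(x_0),\qquad G=\max_i(\|\nabla g_i(x_0)\|+H_i),\qquad h=1/(200\eta G^2).$$
> Initialize $z$, all $w_j$ and all anchors $a_i$ to $x_0$. Start a clock at $0$ and repeat the following step until it reaches $1$.
>
> 1. For each $i$, put $\xi_i=(1-\tau_i)a_i+\tau_iz$. *Refresh* $i$ if one of its windows starts now, or if $\|\xi_i-y_i\|^2>1/(18H_i)$. A refresh sets $y_i=\xi_i$ and queries $g_i$ at $a_i$ and at $a_i+2^{-q}(y_i-a_i)$ for $q=0,\dots,Q_i$. The model $\hat g_i$ is the maximum of these tangents.
> 2. Put $\lambda_i=e^{\hat g_i(\xi_i)}/Z$. Let $\Delta$ be the smaller of $h/(1+\sum_i\lambda_i)$ and the time until the next multiple of $\min_i\tau_i$.
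> 3. Draw independent Bernoulli variables $\chi_i$ with means $\rho_i=4\eta\Delta\lambda_iH_i/P_i$. Query $g_i$ at $\xi_i$ if $\chi_i=1$. Put
> $$v=\Delta\sum_i\lambda_i\Big[\nabla g_i(a_i)+\frac{\chi_i}{\rho_i}\big(\nabla g_i(\xi_i)-\nabla g_i(a_i)\big)\Big].$$
> 4. Replace $(z,w_1,\dots,w_J)$ by the Euclidean projection of $(z-\eta v,w_1,\dots,w_J)$ onto $\mathcal K$. Advance the clock by $\Delta$.
> 5. For each $i$ whose window has just ended, replace $a_i$ by $(1-\tau_i)a_i+\sum_t\Delta_tz_t$, summing over the steps in that window.
>
> Return $\hat x=\frac12\big(x_0+\sum_t\Delta_tz_t\big)$, summing over all steps.

A subscript $t$ denotes the value used in items 1–3 of step $t$. We have $0<\rho_i\le1$, because $\Delta\lambda_i\le h$ and $G\ge H_i\ge1$. All queries lie in $X$.

We cap the work of an epoch using

$$\Gamma=(1+713\eta)\sum_i c_iP_i(Q_i+2)+5\eta\max_i\frac{c_iH_i}{P_i}.$$

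The epoch is aborted if its next query would bring the price paid inside the loop above $12\Gamma$, or if $\sum_t\Delta_t\sum_i\lambda_{i,t}$ exceeds $14$. It is *successful* if it is not aborted and $\Psi_\gamma(\hat x)\le\frac56Z$. We check this with one more query to each function.

The full procedure starts at a point $x\in X$ where the tangents of all $f_i$ at $x^\circ$ are nonpositive. It reports failure if there is no such point. Initially $\gamma$ is the largest number of the form $\beta2^{-j}$ that is at most $1/\kappa_{\max}$. It then repeats the following rules.

- If $\Psi_\gamma(x)>20n$, run Epoch$(\gamma,x)$, and replace $x$ by $\hat x$ if the epoch is successful.
- If $\Psi_\gamma(x)\le20n$ and $\gamma<\beta$, double $\gamma$.
- If $\Psi_\gamma(x)\le20n$ and $\gamma=\beta$, return $x$.

It reports failure after $C(\Lambda^2+\log(1/\delta'))$ epochs. Here $C$ is a sufficiently large universal constant and $\delta'$ is the allowed failure probability.

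### 4.2 Deterministic procedure

Give function $i$ any budget $N_i\ge1$, and query it at the times $k/N_i$ for $0\le k<N_i$. Each query yields a tangent $\ell$, and hence a cut $\{\ell\le0\}$. Let $X(s)$ be the intersection of $X$ with all cuts obtained up to time $s$, and let $z(s)$ be the projection of $x^\circ$ onto $X(s)$. Set

$$x(s)=s^{-2}\int_0^s2t\,z(t)\,dt,\qquad x(0)=z(0^-)=x^\circ.$$

> At time $s=k/N_i$, query $f_i$ at
> $$(1-\theta_k)x(s)+\theta_kz(s^-),\qquad\theta_k=1-\frac{k^2}{(k+1)^2}.$$
> Report failure if $X(s)$ becomes empty. Otherwise return $x(1)$.

The path $z$ is piecewise constant, so the procedure is finite.

### 4.3 Choosing the objective level

Let $G_0=\|\nabla f_0(x^\circ)\|$. Then $f^*$ lies between

$$t_-=f_0(x^\circ)-G_0D\qquad\text{and}\qquad t_+=f_0(x^\circ)+G_0D+L_0D^2/2.$$

To *test* a level $t$, run a feasibility procedure on $f_0-t,f_1,\dots,f_m$, with $\epsilon_0$ replaced by $\epsilon_0/2$. Test $t_+$ first, and then bisect. If the midpoint test returns a point, move $t_+$ to the midpoint. Otherwise move $t_-$ there. Stop when $t_+-t_-\le\epsilon_0/2$, and output the point obtained at $t_+$. The number of tests is $O(\Lambda_0)$, where

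$$\Lambda_0=\log(2+\kappa_0+G_0D/\epsilon_0).$$

Suppose that returned points meet their tolerances and that no feasible level is rejected. Then $t_-\le f^*$ throughout, so the output is a solution of (1).

## 5 Main Results

### 5.1 Upper Bounds on the Cost

**Theorem 1.** Let $\delta\in(0,1/3]$. With the randomized procedure, and $\delta'$ equal to $\delta$ divided by the number of tests, the method of Section 4.3 returns a solution with probability at least $1-\delta$. Its cost is

$$O\Big(\mathcal C_{\rm ran}\cdot\big(\Lambda+\Lambda_0+\log(1/\delta)\big)^6\Big).$$

**Remark 1.** The bound does not depend on the dimension, on a Slater margin, or on the Lipschitz constants of the constraints. Appendix A states the consequence for the maximal loss.

**Remark 2 (Computation).** The theorem bounds oracle cost. An epoch also performs $O(\max_iP_i+\eta G^2)$ projections onto $\mathcal K$. Indeed, each step either ends at a window boundary or increases $\sum_t\Delta_t(1+\sum_i\lambda_{i,t})$ by $h$. We do not claim an optimal arithmetic running time.

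The next theorem needs less regularity. Suppose that $f_i$ is convex and that its oracle returns subgradients $f_i'$ such that, for some $\nu_i\in[0,1]$,

$$f_i(x)\le f_i(y)+\langle f_i'(y),x-y\rangle+\frac{L_i}{1+\nu_i}\|x-y\|^{1+\nu_i}\qquad(x,y\in X).\tag{2}$$

Smooth functions have $\nu_i=1$, and Lipschitz functions have $\nu_i=0$.

**Theorem 2.** Under (2), for any budgets, the deterministic procedure reports failure only on infeasible systems. Otherwise, simultaneously for all $i$,

$$f_i(x(1))\le\frac{2L_iD^{1+\nu_i}}{N_i^{(1+3\nu_i)/2}}.$$

In the smooth case, (1) can therefore be solved deterministically with $O(\Lambda_0\sqrt{\kappa_i})$ queries to each $f_i$, at cost $O(\Lambda_0\,\mathcal C_{\rm det})$.

**Remark 3.** The feasibility guarantee for $f_i$ does not depend on the number, regularity or budgets of the other functions. Given the budgets, the procedure needs neither $L_i$ nor $\nu_i$.

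### 5.2 Matching Lower Bounds

**Theorem 3.** Fix any prices, smoothness constants and tolerances with $\kappa_i\ge2^{25}$ for all $i$. Let $X$ be a ball of diameter $D$ in a sufficiently high dimension. Every randomized algorithm that solves (1) with probability at least $2/3$ has cost $\Omega(\mathcal C_{\rm ran}/\Lambda^2)$. Every deterministic algorithm that solves (1) has cost $\Omega(\mathcal C_{\rm det}/\Lambda^2)$. If all $c_i$ are equal and all $\kappa_i$ are equal, the factors $\Lambda^2$ can be omitted.

**Remark 4.** Theorems 1–3 determine both costs up to logarithmic factors. We leave the exact logarithmic factors open.

## Appendix A. Consequences for the Maximal Loss and Simple Bilevel Problems

**Maximal loss.** Let all $n$ functions be $L$-smooth, with unit prices, and put $\kappa=\max\{1,LD^2/\epsilon\}$. Let $t_-$ be the minimum over $X$ of the maximum of their tangents at $x^\circ$. Then $\min_X\max_if_i$ lies in $[t_-,\,t_-+LD^2/2]$. Bisect as in Section 4.3, testing the system $f_i-t\le0$ with all tolerances equal to $\epsilon/2$. By Lemma 4 below, this finds an $\epsilon$-minimizer with probability at least $1-\delta$, using

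$$O\big((n\kappa^{1/3}+\sqrt{n\kappa})\log^6(2n\kappa/\delta)\big)$$

queries. The instances in Appendix D have $\min_X\max_if_i=0$ and are $LD$-Lipschitz on $X$. They show that $\Omega(n\kappa^{1/3}+\sqrt{n\kappa})$ queries are necessary once $\kappa\ge 2^{25}$.

**Simple bilevel problems.** Here one minimizes $f$ over $\arg\min_Xg$, with tolerances $\epsilon_f$ and $\epsilon_g$. As in Zhang et al. (2024), first run accelerated gradient descent on $g$ to obtain a value $\bar g\in[\min_Xg,\ \min_Xg+\epsilon_g/2]$. Then impose $g-\bar g\le0$ with tolerance $\epsilon_g/2$. Theorem 2 uses $\tilde O(\sqrt{\kappa_f})$ queries to $f$ and $\tilde O(\sqrt{\kappa_g})$ queries to $g$. The bound of Zhang et al. (2024) is $\tilde O(\max\{\sqrt{\kappa_f},\sqrt{\kappa_g}\})$ for each.

## Appendix B. Proof of Theorem 1

The first two lemmas control the error of the models and the movement of the iterate. We then combine them to analyze an epoch.

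For a convex $H$-smooth function $g$ on $\mathbb R^d$, write

$$B_g(a,x)=g(a)-g(x)-\langle\nabla g(x),a-x\rangle.$$

We use the standard inequality

$$\|\nabla g(a)-\nabla g(x)\|^2\le2H\,B_g(a,x).\tag{3}$$

**Lemma 1 (Model error).** Let $\hat g$ be a maximum of tangents of $g$ that includes those at $a+2^{-q}(y-a)$ for $q=0,\dots,Q$. If $\|x-y\|^2\le1/(18H)$, then $r=g(x)-\hat g(x)$ satisfies

$$0\le r\le\frac1{36},\qquad r^2\le\frac{B_g(a,x)}4+\frac{4^{-Q}}{324}.$$

*Proof.* Convexity gives $r\ge0$. Put $b=1/36$, so that $\frac H2\|x-y\|^2\le b$. Let $\phi=B_g(\cdot,x)$ and $B=\phi(a)$. For $\mu\in(0,1]$ and $p=a+\mu(y-a)$, the error at $x$ of the tangent at $p$ is

$$B_g(x,p)=\langle\nabla\phi(p),p-x\rangle-\phi(p).$$

Decompose $p-x=\frac{1-\mu}{\mu}(a-p)+(y-x)$. Convexity gives $\langle\nabla\phi(p),a-p\rangle\le B-\phi(p)$. Inequality (3) gives $\langle\nabla\phi(p),y-x\rangle\le2\sqrt{b\,\phi(p)}$. Hence

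$$B_g(x,p)\le\frac{1-\mu}{\mu}B-\frac{\phi(p)}\mu+2\sqrt{b\,\phi(p)}\le\frac{1-\mu}{\mu}B+\mu b.$$

Taking $\mu=1$ gives $r\le b$. Now let $\mu_*=\sqrt{B/b}$.

- If $\mu_*\ge1$, then $r^2\le b^2\le bB$.
- If $2^{-Q}\le\mu_*<1$, some available $\mu$ lies in $[\mu_*,2\mu_*]$. It gives $r\le3\sqrt{bB}$.
- If $\mu_*<2^{-Q}$, then $\mu=2^{-Q}$ gives $r\le2b\,2^{-Q}$.

In every case $r^2\le9bB+4b^24^{-Q}$, which is the claim. ∎

**Lemma 2 (Regret and movement).** Let $M=\sum_{j=1}^J2^{-j}\sum_t\|w_{j,t+1}-w_{j,t}\|$. For every $u\in X$,

$$\sum_t\langle v_t,z_t-u\rangle+\frac M\eta\le\frac{J+1}{2\eta}+\frac\eta2\sum_t\|v_t\|^2.$$

Moreover, function $i$ is refreshed at most $(1+648M)P_i$ times.

*Proof.* Let $\omega_t\in\mathcal K$ be the full iterate, let $\tilde\omega_t$ be the point that is projected in step $t$, and let $\mathbf u=(u,\dots,u)$. Choose a unit vector $e_j$ in the direction of $w_{j,t}-w_{j,t+1}$, arbitrarily if this difference is zero. The point $\mathbf u+(0,2^{-1}e_1,\dots,2^{-J}e_J)$ belongs to $\mathcal K$. The optimality condition of the projection, applied to this point, gives

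$$\langle\tilde\omega_t-\omega_{t+1},\omega_{t+1}-\mathbf u\rangle\ge\sum_j2^{-j}\|w_{j,t+1}-w_{j,t}\|.$$

Therefore

$$\begin{aligned}\|\omega_{t+1}-\mathbf u\|^2+2\sum_j2^{-j}\|w_{j,t+1}-w_{j,t}\|&\le\|\tilde\omega_t-\mathbf u\|^2\\&=\|\omega_t-\mathbf u\|^2-2\eta\langle v_t,z_t-u\rangle+\eta^2\|v_t\|^2.\end{aligned}$$

The initial squared distance to $\mathbf u$ is at most $J+1$. Summing over $t$ proves the first claim.

Exactly $P_i$ refreshes of $i$ occur at the start of a window. At any other refresh, $a_i$ has not changed since the previous one, so $z$ has been displaced by more than $R_i=P_i/\sqrt{18H_i}$. This is impossible if $R_i\ge1$.

If $R_i<1$, the choice of $J$ provides $j\le J$ with $R_i/6<2^{-j}\le R_i/3$. Between the two refreshes, $w_j$ travels at least $R_i-2\cdot2^{-j}\ge2^{-j}$. Its total path length is at most $2^jM$. The number of these refreshes is thus at most

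$$4^jM\le\frac{36M}{R_i^2}=\frac{648MH_i}{P_i^2}\le648MP_i,$$

where the last step uses $P_i^3\ge H_i$. ∎

**Lemma 3 (One epoch).** If the system is feasible and $Z\ge20n$, an epoch is successful with probability at least $1/6$.

*Proof.* We first analyze the epoch without aborting. Put $\psi_i=e^{g_i}/Z$, a positive convex function, and let $u$ be feasible. Then

$$\sum_i\psi_i(x_0)=1,\qquad\sum_i\psi_i(u)\le\frac1{20}.$$

Since $\lambda_i\le\max_X\psi_i$, the number of steps is bounded deterministically. We may therefore take conditional expectations term by term below.

**Step 1: one function and one step.** Drop the indices $i,t$. Write $r=g(\xi)-\hat g(\xi)$ and $B=B_g(a,\xi)$. The refresh rule ensures that Lemma 1 applies at $\xi$. Since $0\le r\le1$,

$$\psi(\xi)=\lambda e^r\le\lambda(1+r+r^2).$$

For any point $p$, the inequality $e^s\ge1+s$ gives

$$\psi(p)\ge\lambda\big(1+r+g(p)-g(\xi)\big).$$

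Since $\xi=(1-\tau)a+\tau z$, convexity of $g$ gives

$$(1-\tau)\big(g(a)-g(\xi)\big)+\tau\big(g(u)-g(\xi)\big)\ge(1-\tau)B-\tau\langle\nabla g(\xi),z-u\rangle.$$

Combine these three inequalities, using the second at $p=a$ and $p=u$. By Lemma 1, $\tau\le1/2$ and $4^{-Q}\le\tau$,

$$\begin{aligned}\psi(\xi)-(1-\tau)\psi(a)-\tau\psi(u)&\le\lambda\big[\tau\langle\nabla g(\xi),z-u\rangle+r^2-(1-\tau)B\big]\\&\le\lambda\Big[\tau\langle\nabla g(\xi),z-u\rangle-\frac B4+\frac\tau{324}\Big].\end{aligned}\tag{4}$$

**Step 2: one function and all steps.** Fix $i$. Let $a^{(k)}$ be its anchor in window $k$, with $a^{(0)}=x_0$ and final value $a^{(P)}$. Let $\bar\psi_k=P\sum_t\Delta_t\psi(\xi_t)$, summed over window $k$. The weights $P\Delta_t$ sum to one within a window, and $a^{(k+1)}$ is the corresponding average of the $\xi_t$. Hence $\bar\psi_k\ge\psi(a^{(k+1)})$. Define

$$E_i=\psi(x_0)+\sum_{k=0}^{P-1}\big[\bar\psi_k-(1-\tau)\psi(a^{(k)})\big],\qquad W_i=\sum_t\Delta_t\lambda_t.$$

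Summing the anchor updates gives

$$a^{(P)}+\tau\sum_{k<P}a^{(k)}=x_0+\sum_t\Delta_tz_t=2\hat x.$$

The right side is the same for every function. By Jensen's inequality,

$$E_i\ge\psi(a^{(P)})+\tau\sum_{k<P}\psi(a^{(k)})\ge2\psi(\hat x).\tag{5}$$

Since $\lambda_t\le\psi(\xi_t)$, we also have

$$E_i\ge\tau\sum_k\bar\psi_k+(1-\tau)\psi(a^{(P)})+\tau\psi(x_0)\ge W_i.\tag{6}$$

Multiplying (4) by $P_i\Delta_t$ and summing over $t$ yields

$$E_i\le\psi_i(x_0)+\psi_i(u)+\sum_t\Delta_t\lambda_{i,t}\Big[\langle\nabla g_i(\xi_{i,t}),z_t-u\rangle-\frac{P_iB_{i,t}}4\Big]+\frac{W_i}{324}.\tag{7}$$

**Step 3: all functions.** Given the past, $v_t$ has mean

$$\bar v_t=\Delta_t\sum_i\lambda_{i,t}\nabla g_i(\xi_{i,t}).$$

All gradients have norm at most $G$ on $X$, and $\Delta_t\sum_i\lambda_{i,t}\le h$. Independence of the $\chi_i$ and (3) give

$$\begin{aligned}\frac\eta2\,\mathbb E_t\|v_t\|^2&\le\frac\eta2\|\bar v_t\|^2+\eta\sum_i\frac{\Delta_t^2\lambda_{i,t}^2H_iB_{i,t}}{\rho_{i,t}}\\&\le\frac1{400}\sum_i\Delta_t\lambda_{i,t}+\sum_i\Delta_t\lambda_{i,t}\frac{P_iB_{i,t}}4.\end{aligned}\tag{8}$$

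Put $E=\sum_iE_i$ and $W=\sum_iW_i$. Sum (7) over $i$, take expectations, and apply Lemma 2 and (8). The Bregman terms cancel, leaving

$$\mathbb E[E]+\frac{\mathbb E[M]}\eta\le1+\frac1{20}+\frac1{20}+\Big(\frac1{324}+\frac1{400}\Big)\mathbb E[W].$$

By (6), the last term is at most $\mathbb E[E]/100$. Together with (5), this gives

$$\mathbb E[W]\le\mathbb E[E]\le\frac{10}9,\qquad\mathbb E[M]\le1.1\,\eta,\qquad\mathbb E\,\Psi_\gamma(\hat x)\le\frac59Z.$$

**Step 4: cost and success.** By Lemma 2, refreshes have expected price at most $(1+713\eta)\sum_ic_iP_i(Q_i+2)$. The sampled queries have expected price

$$4\eta\sum_i\frac{c_iH_i}{P_i}\,\mathbb E[W_i]\le5\eta\max_i\frac{c_iH_i}{P_i}.$$

The expected price of the loop is therefore at most $\Gamma$. By Markov's inequality, each of the two abort conditions has probability at most $1/12$, and $\Psi_\gamma(\hat x)>\frac56Z$ has probability at most $2/3$. The epoch is successful with probability at least $1/6$. ∎

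**Lemma 4 (Feasibility).** The randomized procedure has cost $O(\mathcal C_{\rm ran}\Lambda^3(\Lambda^2+\log(1/\delta')))$. Any point it returns satisfies $f_i\le\epsilon_i$ for all $i$. On a feasible system it returns a point with probability at least $1-\delta'$.

*Proof.* We have $\eta=O(\Lambda)$. We also have $Q_i=O(\Lambda)$, since $c_i\kappa_i/V\le\sqrt{\kappa_i}$. The choice of $P_i$ gives

$$\sum_ic_iP_i=O(\beta^{1/3}\mathcal C_{\rm ran}),\qquad\max_i\frac{c_iH_i}{P_i}\le\beta V.$$

Hence $\Gamma=O(\Lambda^3\mathcal C_{\rm ran})$, which proves the cost bound. A returned point satisfies $e^{\beta f_i(x)/\epsilon_i}\le20n=e^\beta$, so $f_i(x)\le\epsilon_i$.

Suppose the system is feasible. The starting point exists, because tangents are minorants. By smoothness it satisfies $f_i(x)\le\kappa_i\epsilon_i/2$, so initially $\Psi_\gamma(x)\le n\sqrt e$. There are $O(\Lambda)$ doublings of $\gamma$. After each one the penalty is at most $(20n)^2$, since $\Psi_{2\gamma}\le\Psi_\gamma^2$. Thus $O(\Lambda^2)$ successful epochs suffice in total. By Lemma 3, each epoch succeeds with conditional probability at least $1/6$. A Chernoff bound completes the proof. ∎

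Theorem 1 follows from Lemma 4, Section 4.3, and a union bound over the $O(\Lambda_0)$ tests. ∎

## Appendix C. Proof of Theorem 2

Every feasible point satisfies every cut, so an empty $X(s)$ certifies infeasibility. Suppose that no $X(s)$ is empty. The function $R(s)=\|z(s)-x^\circ\|^2$ is nondecreasing and at most $D^2$. Since the sets $X(s)$ are nested, the projection inequality gives

$$\|z(s')-z(s^-)\|^2\le R(s')-R(s^-)\qquad(s'\ge s).\tag{9}$$

Fix a function and drop its index. Write $s_k=k/N$. Let $y_k$ be its query at time $s_k$, with tangent $\ell_k$. By the definition of $x(s)$,

$$x(s_{k+1})=(1-\theta_k)x(s_k)+\theta_k\bar z_k,$$

where $\bar z_k$ is a weighted average of $z$ over $[s_k,s_{k+1})$. All these values of $z$ satisfy the cut, so $\ell_k(\bar z_k)\le0$.

Put $d_k=\|\bar z_k-z(s_k^-)\|$. By (9), $d_k^2\le R(s_{k+1}^-)-R(s_k^-)$, and hence $\sum_kd_k^2\le D^2$. Since $\|x(s_{k+1})-y_k\|=\theta_kd_k$, inequality (2) and $\ell_k\le f$ give

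$$f(x(s_{k+1}))\le(1-\theta_k)f(x(s_k))+\frac L{1+\nu}(\theta_kd_k)^{1+\nu}.$$

Multiply by $(k+1)^2$ and sum over $k$. Using $(k+1)^2(1-\theta_k)=k^2$, $\theta_k\le2/(k+1)$ and $2^\nu\le1+\nu$, we obtain

$$N^2f(x(1))\le2LN^{1-\nu}\sum_{k<N}d_k^{1+\nu}\le2LN^{3(1-\nu)/2}D^{1+\nu}.$$

The last step is Hölder's inequality. This proves the first claim. For smooth functions, take $N_i=\lceil2\sqrt{\kappa_i}\rceil$ and apply Section 4.3. ∎

## Appendix D. Proof of Theorem 3

**Lemma 5.** Let $I$ be a set of $p$ indices with $\kappa_i\ge\kappa\ge2^{25}$ for all $i\in I$. In sufficiently high dimension, a randomized algorithm with success probability at least $2/3$ needs $\Omega(p\kappa^{1/3}+\sqrt{p\kappa})$ queries to functions in $I$. A deterministic algorithm needs $\Omega(p\sqrt\kappa)$ such queries.

*Proof.* Rescale $X$ to the unit ball, so that $D=2$. Set the functions outside $I$ to zero and ignore queries to them. For an integer $T$, put $A=T^{-1/2}$ and $\alpha=A/(4T)$. Given orthonormal vectors $e_1,\dots,e_T$, define the *links*

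$$\phi_1(x)=(A-\langle e_1,x\rangle-\alpha)_+^2,\qquad\phi_j(x)=(\langle e_{j-1}-e_j,x\rangle-\alpha)_+^2\quad(2\le j\le T).$$

Function $i\in I$ *owns* a set $S_i$ of links and equals

$$f_i=\frac{L_i}8\sum_{j\in S_i}\phi_j.$$

The difference operator has norm at most $2$, so $f_i$ is convex and $L_i$-smooth. All functions are nonnegative and vanish at $A\sum_je_j\in X$. Thus $f^*=0$, and every solution satisfies

$$\sum_{j\in S_i}\phi_j(x)\le\frac{32}\kappa\qquad(i\in I).\tag{10}$$

We use two properties of the links. First, if $|\langle e_l,x\rangle|\le\alpha/2$ for all $l\ge j$, then every link after $j$ has zero value and zero gradient at $x$. Second, if $|\langle e_T,x\rangle|\le\alpha/2$, then telescoping gives $\sum_j\sqrt{\phi_j(x)}\ge A-T\alpha-\alpha/2\ge A/2$. By Cauchy–Schwarz,

$$\sum_j\phi_j(x)\ge\frac1{4T^2}.\tag{11}$$

**Case I: randomized algorithms.** Take

$$T=\big\lfloor\max\{\kappa^{1/3},\sqrt{\kappa/p}\}/17\big\rfloor\ge16.$$

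Give each link one owner, chosen independently and uniformly from $I$. At most $\min\{p,T\}$ functions own a link, and $128T^2\min\{p,T\}<\kappa$. Hence (10) and (11) cannot both hold.

Let the $e_j$ be supported on disjoint blocks of $d_0$ coordinates, with independent uniform entries $\pm d_0^{-1/2}$. Suppose the algorithm makes at most $q=\lfloor pT/8\rfloor$ queries. Run it against the following simulated oracle. In *stage* $j$, starting from $j=1$, the oracle answers using only the links before $j$. When the owner of link $j$ is queried, it also uses link $j$, and the next stage begins.

A point queried or output during a stage $j\le l$ is produced without using $e_l$. Consider the event that, for every $l$, all such points satisfy $|\langle e_l,x\rangle|\le\alpha/2$. By Hoeffding's inequality and a union bound, it fails with probability at most

$$2T(q+1)e^{-d_0\alpha^2/8},$$

which is at most $0.1$ for large $d_0$. On this event, the first property shows that the simulated and true runs coincide.

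During stage $j$, answers do not depend on the owner of link $j$ until that owner is queried. Given the earlier stages, the probability of completing this stage in fewer than $p/2$ queries is therefore at most $1/2$. Completing all stages within $q$ queries requires at least $3T/4$ such short stages. By the Azuma–Hoeffding inequality, this has probability at most $e^{-T/8}\le e^{-2}$.

Outside these two exceptional events the output satisfies (11), so it is not a solution. The success probability, averaged over instances, is below $1/4$. Thus more than $pT/8$ queries are needed.

**Case II: deterministic algorithms.** Take $T=\lfloor\sqrt\kappa/17\rfloor$, and suppose the algorithm makes at most $(T-1)p/2$ queries. Divide them into rounds of $\lfloor p/2\rfloor+1$ queries. Give link $j$ to every function in $I$ that is not among the first $\lfloor p/2\rfloor$ queried in round $j$.

At the last query of round $j$, choose $e_j$ orthogonal to the earlier vectors and to all query points so far. When the algorithm stops, choose the remaining vectors, which include $e_T$, orthogonal to its output as well. By the first property, each answer depends only on links that were already fixed when it was given. The construction is therefore consistent.

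Every link has at least $p/2$ owners, so (10) would imply $\sum_j\phi_j(x)\le64/\kappa$. The output satisfies (11), and $256T^2<\kappa$. It is therefore not a solution. ∎

To finish the proof of Theorem 3, consider any one of the sums

$$\sum_ic_i\kappa_i^{1/3},\qquad\sum_ic_i^2\kappa_i,\qquad\sum_ic_i\sqrt{\kappa_i}.$$

Discard the terms smaller than a $1/(2n)$ fraction of the sum. At least half of the sum remains. Group the remaining indices by the dyadic scales of $\kappa_i$ and of their term. There are $O(\Lambda^2)$ groups, so one group $I$ carries an $\Omega(\Lambda^{-2})$ fraction of the sum.

Within $I$, the $\kappa_i$ agree up to a constant factor, and so do the $c_i$. Apply Lemma 5 to $I$ and multiply by its smallest price. The first two sums give the randomized lower bounds $\Omega(\Lambda^{-2}\sum_ic_i\kappa_i^{1/3})$ and $\Omega(V/\Lambda)$. The third gives the deterministic lower bound $\Omega(\mathcal C_{\rm det}/\Lambda^2)$. When all parameters are equal, take $I$ to be the full index set. ∎
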